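\documentclass[aps,physrev]{revtex4-2}

\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{mathtools, amsfonts, bm, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Elementary proof of the phase transition in compressed sensing \\ with the log-sum penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nonconvex penalties can identify a sparse signal from fewer linear measurements than the $\ell_1$ norm requires.
For the log-sum penalty, Morita, Ricci-Tersenghi, and Ohzeki used the replica method to locate the measurement rate above which exact recovery is locally stable.
We give a short, self-contained proof of this threshold that uses only rotational invariance and the law of large numbers.
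The threshold is the limiting fraction of nonzero components of a Gaussian vector after soft thresholding outside the support of the signal.
The same scalar quantities yield the self-consistent equation and the stability conditions of the replica solution.
They also show that the threshold lies below that of $\ell_1$ minimization and tends to the information-theoretic limit as the smoothing parameter vanishes.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A vector with many zero components can often be determined from an underdetermined system of linear equations.
Compressed sensing does so by selecting the solution with the smallest value of a sparsity-promoting penalty.
When the system is large and random, the outcome changes abruptly at a critical number of measurements per unknown, and this number serves to compare penalties.

Two traditions have studied this transition.
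In statistical mechanics, it is located by the replica method, as was done for the $\ell_1$ norm in Ref.~\cite{KWT} and for two nonconvex penalties in Ref.~\cite{SO}.
The resulting equations also describe the fixed points of state evolution (SE) for approximate message passing (AMP) \cite{DMM}.
Through SE, Zheng et al.~\cite{Zheng} analyzed the stability of exact recovery for $\ell_p$ penalties with $p<1$.
In convex geometry, the transition is proved by asking whether a random subspace meets a cone.
The available proofs estimate angles of polytopes \cite{DT}, apply Gordon's comparison inequality \cite{Stojnic,CRPW}, or combine the conic kinematic formula with concentration of intrinsic volumes \cite{ALMT}.

Morita, Ricci-Tersenghi, and Ohzeki \cite{MRO} treated the log-sum penalty within the first tradition.
Their main analytical result is the local-stability threshold of exact recovery.
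They also found that it agrees with the de Almeida--Thouless (dAT) condition and approaches the information-theoretic (IT) threshold for small smoothing.
The derivation passes through a replicated partition function, a replica symmetric (RS) ansatz, a zero-temperature limit, and an expansion of the closed-form proximal operator.
A further calculation with one-step replica symmetry breaking tests the ansatz.
A sequel \cite{MO} treats noisy measurements, and we know of no other derivation of the threshold.

In this paper, we prove the threshold in three short steps.
First, we linearize the penalty at the true signal, as in reweighted $\ell_1$ minimization \cite{CWB}, and obtain a polyhedral cone.
Second, we show that the kernel of the measurement matrix meets this cone about as often as a Gaussian vector projects onto a face whose dimension exceeds the number of measurements.
Third, we find that dimension by counting coordinates.

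The inequality in the second step is known: it follows from the Crofton formula and the interlacing inequality in Ref.~\cite{ALMT}.
We prove it directly, by adapting the rotation argument of Amelunxen and Lotz \cite{AL} to a Gaussian kernel.
Our simplification is that nothing else from the geometric theory is needed.
Accepting a factor of two removes the Gauss--Bonnet relation.
Counting coordinates removes the Steiner formula, the concentration inequality, and the estimate of the statistical dimension.

Section~\ref{sec:setting} introduces the model and states the theorem.
Its three parts are proved in Secs.~\ref{sec:geometry}, \ref{sec:rs}, and \ref{sec:phase}.
Section~\ref{sec:discussion} discusses its scope; in particular, the algorithmic threshold computed numerically in Ref.~\cite{MRO} is not determined here.
The appendices contain complements that the proof of the theorem does not use.

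\section{Problem setting and main result}
\label{sec:setting}

\subsection{Problem formulation}

Fix $\alpha,\rho\in(0,1)$ and $\varepsilon>0$, and let $N\to\infty$ with $M/N\to\alpha$.
The matrix $\bm A\in\mathbb R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1/N)$ entries.
The signal $\bm x^0$ is independent of $\bm A$ and has i.i.d.\ components, each zero with probability $1-\rho$ and standard normal otherwise.
The reconstruction problem is
\begin{align}
    \text{minimize}\quad R(\bm x)=\sum_{i=1}^N\log(|x_i|+\varepsilon)
    \quad\text{subject to}\quad \bm A\bm x=\bm A\bm x^0 .
    \label{eq:problem}
\end{align}
In scalar expectations, $x^0$ is one signal component and $\xi$ is an independent standard normal variable, with density $\phi$ and tail $H(\tau)=\Pr(\xi>\tau)$.
The normalized slope of the penalty and its mean square are
\begin{align}
    b(x)=\frac{\varepsilon\sign(x)}{|x|+\varepsilon},
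    \qquad w=\E\, b(\xi)^2\in(0,1).
\end{align}

\subsection{Proximal operator and RS equations}

For $0<\lambda\le\varepsilon^2$, the function $z\mapsto\frac12(z-h)^2+\lambda\log(|z|+\varepsilon)$ is strictly convex.
Its minimizer $S(h)$ has a closed form \cite{PST}, but the first-order condition is enough for us.
It says that $S(h)=0$ for $|h|\le\lambda/\varepsilon$.
For $|h|>\lambda/\varepsilon$, the value $S(h)$ has the sign of $h$, and
\begin{align}
    S(h)=h-\frac{\lambda}{\varepsilon}\,b(S(h)),
    \qquad
    S'(h)=\left(1-\frac{\lambda}{(|S(h)|+\varepsilon)^2}\right)^{-1}.
    \label{eq:prox}
\end{align}

Reference~\cite{MRO} phrases its result in terms of two order parameters $\chi,\hat\chi>0$.
With $\lambda=\chi/\alpha$, $\sigma=\lambda\sqrt{\hat\chi}$, and $h=x^0+\sigma\xi$, its RS equations are
\begin{align}
    \hat\chi=\frac{\hat\chi}{\alpha}\,\E\left(\frac{S(h)-x^0}{\sigma}\right)^2,
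    \qquad
    \chi=\frac{\E[\xi S(h)]}{\sqrt{\hat\chi}},
    \label{eq:rs}
\end{align}
and its dAT condition is $\alpha>\E S'(h)^2$.
Exact recovery corresponds to $\chi\to0^+$ at fixed $\hat\chi$.
We recall these expressions only so that the result can also be proved in its original form.
Our analysis of problem \eqref{eq:problem} does not rely on them.

\subsection{Local-stability threshold}

For $\tau\ge0$, define
\begin{align}
    U_\tau(x,\xi)=
    \begin{dcases}
        \xi-\tau b(x) & \text{if } x\ne0,\\
        \sign(\xi)(|\xi|-\tau)_+ & \text{if } x=0.
    \end{dcases}
    \label{eq:U}
\end{align}
The mean square of $U_\tau(x^0,\xi)$ and the probability that it is nonzero are, respectively,
\begin{align}
    D(\tau)&=\rho(1+w\tau^2)+(1-\rho)\,\E(|\xi|-\tau)_+^2, \label{eq:D}\\
    P(\tau)&=\rho+2(1-\rho)H(\tau). \label{eq:P}
\end{align}
Differentiating and using $\E[|\xi|(|\xi|-\tau)_+]=2H(\tau)$, we obtain
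\begin{align}
    \frac12D'(\tau)=\rho w\tau-(1-\rho)\,\E(|\xi|-\tau)_+,
    \qquad
    P(\tau)=D(\tau)-\frac\tau2D'(\tau).
    \label{eq:identity}
\end{align}
The derivative $D'$ is continuous and increases strictly from a negative value to $+\infty$.
It therefore has a unique zero $\tau_c>0$, and we set
\begin{align}
    \alpha_c=\min_{\tau\ge0}D(\tau)=D(\tau_c)=P(\tau_c).
    \label{eq:alpha-c}
\end{align}

This is the threshold of Ref.~\cite{MRO}.
Indeed, put $\tau=1/\sqrt{\varepsilon^2\hat\chi}$ and note that $\E(|\xi|-\tau)_+^2=2[(1+\tau^2)H(\tau)-\tau\phi(\tau)]$.
The self-consistent equation and the stability boundary, Eqs.~(58) and (59) there, become $\alpha=D(\tau)$ and $\alpha=P(\tau)$.
By Eq.~\eqref{eq:identity}, their only common solution with $\tau>0$ is $(\alpha,\tau)=(\alpha_c,\tau_c)$.

\begin{theorem}
\label{thm:main}
For all $\alpha,\rho\in(0,1)$ and $\varepsilon>0$, the following statements hold.
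\begin{itemize}
\item[(a)]
With probability tending to one, $\bm x^0$ is a strict local minimizer of problem \eqref{eq:problem} if $\alpha>\alpha_c$, and is not a local minimizer if $\alpha<\alpha_c$.
\item[(b)]
Let $\chi\to0^+$ with $\hat\chi$ fixed, and write $\tau=1/\sqrt{\varepsilon^2\hat\chi}$.
The right-hand side of the equation for $\hat\chi$ in Eq.~\eqref{eq:rs} tends to $F(\hat\chi)=\hat\chi D(\tau)/\alpha$, and $\E S'(h)^2$ tends to $P(\tau)$.
A fixed point of $F$ is linearly stable, meaning $|F'|<1$, exactly when it satisfies the limiting dAT condition $\alpha>P(\tau)$.
Such a fixed point exists if and only if $\alpha>\alpha_c$, and it is then unique.
\item[(c)]
The threshold $\alpha_c$ increases strictly with $\varepsilon$.
It tends to the IT threshold $\rho$ as $\varepsilon\to0^+$ and to the $\ell_1$ threshold as $\varepsilon\to\infty$.
\end{itemize}
\end{theorem}

Part (b) and the limit $\varepsilon\to0^+$ are the conclusions of Secs.~IV\,C and IV\,D of Ref.~\cite{MRO}.
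Part (a) supplies, without any ansatz, the connection to the optimization problem for which the replica method was used.

\section{Geometric analysis of perfect reconstruction}
\label{sec:geometry}

\subsection{Linearization of the penalty}

Let $I$ be the support of $\bm x^0$ and $b_i=b(x_i^0)$.
The directional derivative of $\varepsilon R$ at $\bm x^0$ and the associated cone are
\begin{align}
    f(\bm u)=\sum_{i\in I}b_iu_i+\sum_{i\notin I}|u_i|,
    \qquad C=\{\bm u: f(\bm u)\le0\}.
    \label{eq:cone}
\end{align}

\begin{lemma}
\label{lem:linear}
If $C\cap\ker\bm A=\{\bm0\}$, then $\bm x^0$ is a strict local minimizer of problem \eqref{eq:problem}.
Otherwise it is not a local minimizer.
\end{lemma}

\begin{proof}
We have
\begin{align}
    f(\bm u)-\frac{\|\bm u\|_2^2}{2\varepsilon}
    \le\varepsilon\left[R(\bm x^0+\bm u)-R(\bm x^0)\right]<f(\bm u).
    \label{eq:sandwich}
\end{align}
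The lower bound holds for all $\bm u$, because $\varepsilon\log(|x|+\varepsilon)+x^2/(2\varepsilon)$ is convex.
The upper bound holds for $\bm u\ne\bm0$ with $|u_i|<|x_i^0|$ on $I$, because the logarithm is strictly concave.
If $C\cap\ker\bm A=\{\bm0\}$, compactness of the unit sphere gives $f(\bm u)\ge c\|\bm u\|_2$ on $\ker\bm A$ for some $c>0$, and the lower bound proves the first claim.
Otherwise $C\cap\ker\bm A$ contains arbitrarily small nonzero vectors, and the upper bound proves the second.
\end{proof}

\subsection{Rotational invariance}

Consider any cone $C\subset\mathbb R^N$ defined by finitely many homogeneous linear inequalities.
Partition it according to which inequalities are tight, and call the nonempty classes \textit{faces}.
A face $G$ is a relatively open cone in the subspace $V$ on which its tight inequalities hold with equality, and its dimension is $\dim V$.
The outer normals of these inequalities generate a cone $G^\diamond\subset V^\perp$.

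Let $\bm g\in\mathbb R^N$ be a standard Gaussian vector independent of $\bm A$ and $\bm x^0$.
We write $\Pi_C\bm g$ for the point of $C$ nearest to $\bm g$, and $k$ for the dimension of the face containing it.

\begin{lemma}
\label{lem:rotation}
For every fixed cone $C$ as above,
\begin{align}
    \Pr(k>M)\le\Pr\left(C\cap\ker\bm A\ne\{\bm0\}\right)\le2\Pr(k>M).
    \label{eq:rotation}
\end{align}
\end{lemma}

\begin{proof}
Let $\bm p$ be the point of $C\cap\ker\bm A$ nearest to $\bm g$, and condition on $\bm A$.
If the intersection is $\{\bm0\}$, then $\bm p=\bm0$.
If it contains some $\bm a\ne\bm0$, then $\bm p\ne\bm0$ whenever $\bm g\cdot\bm a>0$, which has probability $1/2$.
It therefore suffices to prove
\begin{align}
    \Pr(\bm p\ne\bm0)=\Pr(k>M).
    \label{eq:exact}
\end{align}

Fix a face $G$ with subspace $V$.
If $\dim V\le M$, then $V\cap\ker\bm A=\{\bm0\}$ almost surely, so $G$ contributes nothing to the left-hand side.

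Suppose that $\dim V>M$.
Almost surely, $V\cap\ker\bm A$ has dimension $\dim V-M$.
Its orthogonal complement $V^\perp+\ran\bm A^\top$ then has dimension $\dim V^\perp+M$, so this sum is direct.
Hence there is a unique decomposition
\begin{align}
    \bm g=\bm u+\bm v+\bm A^\top\bm z,
    \qquad \bm u\in V\cap\ker\bm A,\quad \bm v\in V^\perp,\quad \bm z\in\mathbb R^M.
    \label{eq:decomposition}
\end{align}
By the Karush--Kuhn--Tucker conditions for linear constraints, $\bm p\in G$ if and only if $\bm u\in G$ and $\bm v\in G^\diamond$, in which case $\bm p=\bm u$.
Given $\bm A$, the linear maps $\bm g\mapsto\bm u$ and $\bm g\mapsto\bm v$ are onto their respective subspaces.
Thus, almost surely, $\bm u\ne\bm0$, and $\bm v\ne\bm0$ unless $V^\perp=\{\bm0\}$.

Let $\bm O$ be an orthogonal matrix preserving $V$.
The substitution $(\bm g,\bm A)\mapsto(\bm O\bm g,\bm A\bm O^\top)$ preserves the joint law and, by uniqueness in Eq.~\eqref{eq:decomposition}, sends $(\bm u,\bm v)$ to $(\bm O\bm u,\bm O\bm v)$.
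Averaging over independent uniform choices of $\bm O$ on $V$ and on $V^\perp$ gives
\begin{align}
    \Pr(\bm p\in G)=\angle(G)\,\angle(G^\diamond).
\end{align}
The two factors are the fractions of the unit spheres of $V$ and $V^\perp$ occupied by $G$ and $G^\diamond$, the second being $1$ if $V^\perp=\{\bm0\}$.
This product does not depend on $M$.
The same argument with no measurements shows that it equals $\Pr(\Pi_C\bm g\in G)$.
Summing over the faces of dimension greater than $M$ proves Eq.~\eqref{eq:exact}.
\end{proof}

\subsection{Dimension of the typical face}

We return to the cone in Eq.~\eqref{eq:cone}.

\begin{lemma}
\label{lem:count}
As $N\to\infty$, $k/N\to\alpha_c$ in probability over $(\bm x^0,\bm g)$.
\end{lemma}

\begin{proof}
For $t\ge0$, the function $\frac12\|\bm u-\bm g\|_2^2+tf(\bm u)$ is separable, and its minimizer $\bm u(t)$ has components $U_t(x_i^0,g_i)$.
For fixed $t$, the law of large numbers and Eq.~\eqref{eq:identity} give
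\begin{align}
    \frac{f(\bm u(t))}{N}
    =\frac1N\sum_{i\in I}b_i(g_i-tb_i)+\frac1N\sum_{i\notin I}(|g_i|-t)_+
    \longrightarrow-\frac12D'(t).
\end{align}
Fix $0<\delta<\tau_c$.
With probability tending to one, $I$ is nonempty and the continuous function $f(\bm u(t))$ changes sign between $\tau_c-\delta$ and $\tau_c+\delta$.
Let $t$ be a zero in this interval.
Then $\bm u(t)=\Pi_C\bm g$, because $\bm u(t)\in C$ and every $\bm u\in C$ satisfies
\begin{align}
    \tfrac12\|\bm u-\bm g\|_2^2\ge\tfrac12\|\bm u-\bm g\|_2^2+tf(\bm u)\ge\tfrac12\|\bm u(t)-\bm g\|_2^2.
\end{align}

The cone $C$ is defined by the inequalities $\sum_{i\in I}b_iu_i+\sum_{i\notin I}s_iu_i\le0$ for all signs $s_i=\pm1$.
Those tight at $\bm u(t)$ have $s_i=\sign(g_i)$ on $J=\{i\notin I:|g_i|>t\}$, with the remaining signs arbitrary.
As equalities, they force $u_i=0$ outside $I\cup J$ and impose one nontrivial equation on the other components.
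Consequently,
\begin{align}
    k=|I|+|J|-1.
\end{align}
The count $|J|$ lies between the corresponding counts at $\tau_c+\delta$ and $\tau_c-\delta$.
By the law of large numbers, $P(\tau_c+\delta)-\delta\le k/N\le P(\tau_c-\delta)+\delta$ with probability tending to one.
Since $\delta$ is arbitrary and $P(\tau_c)=\alpha_c$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:rotation} conditionally on $\bm x^0$ and average.
By Lemma~\ref{lem:count}, $\Pr(k>M)$ tends to $0$ for $\alpha>\alpha_c$ and to $1$ for $\alpha<\alpha_c$.
Hence so does $\Pr(C\cap\ker\bm A\ne\{\bm0\})$, and Lemma~\ref{lem:linear} concludes the proof.
\end{proof}

\section{Stability of the RS fixed point}
\label{sec:rs}

The function $U_\tau$ is also the limit of the rescaled error in the RS equations.
This explains why the two approaches lead to the same threshold.

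\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $\lambda/\varepsilon=\tau\sigma$, and $\sigma\to0$ as $\chi\to0^+$.
The first-order condition gives $|S(h)-h|\le\tau\sigma$, so $|S(h)-x^0|/\sigma\le|\xi|+\tau$.
In particular, $S(h)\to x^0$.
If $x^0\ne0$, then $b(S(h))\to b(x^0)$.
If $x^0=0$, then $S(h)=0$ for $|\xi|\le\tau$, while $b(S(h))\to\sign(\xi)$ for $|\xi|>\tau$.
In all cases, Eq.~\eqref{eq:prox} yields
\begin{align}
    \frac{S(h)-x^0}{\sigma}\longrightarrow U_\tau(x^0,\xi).
\end{align}
By dominated convergence, the mean square tends to $D(\tau)$, which gives the limit $F$.
Moreover, $S'(h)$ vanishes for $|h|<\tau\sigma$ and lies between $1$ and $(1-\lambda/\varepsilon^2)^{-1}$ for $|h|>\tau\sigma$.
Hence $\lim\E S'(h)^2=\lim\Pr(|h|>\tau\sigma)=P(\tau)$.

Since $\hat\chi\,d\tau/d\hat\chi=-\tau/2$, Eq.~\eqref{eq:identity} gives
\begin{align}
    F'(\hat\chi)=\frac{D(\tau)-\tau D'(\tau)/2}{\alpha}=\frac{P(\tau)}{\alpha}>0.
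\end{align}
Linear stability is thus equivalent to $\alpha>P(\tau)$.
At a fixed point we have $D(\tau)=\alpha$, so it is also equivalent to $D'(\tau)>0$, that is, to $\tau>\tau_c$.
Finally, $D$ maps $(\tau_c,\infty)$ bijectively onto $(\alpha_c,\infty)$.
\end{proof}

\section{Phase diagram}
\label{sec:phase}

The smoothing parameter enters Eq.~\eqref{eq:alpha-c} only through $w$, which increases strictly from $0$ to $1$ as $\varepsilon$ runs from $0$ to $\infty$.
The value $w=1$ gives the familiar threshold $\alpha_{\ell_1}$ of $\ell_1$ minimization \cite{DT,DMM,ALMT}.
Section~\ref{sec:geometry} proves this as well: with $b=\sign$, the signal is the unique $\ell_1$ minimizer exactly when $C\cap\ker\bm A=\{\bm0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For each $\tau>0$, $D(\tau)$ increases strictly with $w$.
The minimum is attained at a positive $\tau$, so $\alpha_c$ also increases strictly.
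Equation~\eqref{eq:D} further shows that $w\alpha_{\ell_1}\le\alpha_c<\alpha_{\ell_1}$, which gives the limit $\varepsilon\to\infty$.
For every $\tau$,
\begin{align}
    \rho<\alpha_c\le\rho+w\tau^2+\E(|\xi|-\tau)_+^2.
\end{align}
Letting first $\varepsilon\to0^+$ and then $\tau\to\infty$ proves $\alpha_c\to\rho$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The proof gives a direct meaning to the quantities in the replica solution.
At the transition, $1/\sqrt{\varepsilon^2\hat\chi}$ is the limiting Lagrange multiplier for projecting a Gaussian vector onto $C$.
The expression $\rho+2(1-\rho)H(\tau_c)$ is the limiting fraction of nonzero components of that projection.
Exact recovery is locally stable when the measurement rate exceeds this fraction.
Because no symmetry ansatz is made, no calculation with broken replica symmetry is needed to support the conclusion.

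Three complements are given in the appendices.
Appendix~\ref{sec:stein} shortens the proof of the integration-by-parts lemma of Ref.~\cite{MRO}, which identifies the RS equations with the fixed-point conditions of SE.
Appendix~\ref{sec:radius} shows that the local minimality in part (a) extends to a mean squared error (MSE) independent of $N$.
Appendix~\ref{sec:adaptive} shows that, under adaptive smoothing, the zero-error state of SE attracts an open set of initial conditions for every $\alpha>\rho$.

Like the threshold formula of Ref.~\cite{MRO}, these results are local.
Below $\alpha_c$, the true signal is typically not a global minimizer, but above $\alpha_c$ we do not exclude better minimizers far from it.
Reference~\cite{MRO} also finds, by iterating SE numerically from an uninformed state, that adaptive smoothing has a threshold between the Bayes-optimal spinodal threshold and $\alpha_{\ell_1}$.
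That observation concerns the global dynamics, and it is proved neither there nor here.

\appendix

\section{Correspondence between the RS equations and SE}
\label{sec:stein}

With $\sigma^2=\mathrm{MSE}/\alpha$, $\lambda=\chi/\alpha$, and $h=x^0+\sigma\xi$, one step of SE is
\begin{align}
    \mathrm{MSE}_+=\E(S(h)-x^0)^2,\qquad \chi_+=\lambda\,\E S'(h).
    \label{eq:se}
\end{align}
The first equation in Eq.~\eqref{eq:rs} says that $\mathrm{MSE}_+=\mathrm{MSE}$.
The second says that $\chi_+=\chi$, by the following lemma.
We use Stein's classical argument \cite{Stein}; monotonicity makes a separate treatment of $\lambda=\varepsilon^2$ unnecessary.

\begin{lemma}
\label{lem:stein}
Let $0<\lambda\le\varepsilon^2$, $\sigma>0$, and $x\in\mathbb R$.
Then $\psi(\xi)=S(x+\sigma\xi)$ is locally absolutely continuous and $\E\psi'(\xi)=\E[\xi\psi(\xi)]$, with both integrals absolutely convergent.
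\end{lemma}

\begin{proof}
On $[\lambda/\varepsilon,\infty)$, the odd function $S$ is the inverse of $z\mapsto z+\lambda/(z+\varepsilon)$, $z\ge0$, whose derivative is positive for $z>0$.
Thus $\psi$ is continuous, nondecreasing, and $C^1$ except at two points.
By monotone convergence at those points, it is the integral of $\psi'\ge0$.
Since $\phi(s)=\int_{|s|}^\infty\xi\phi(\xi)\,d\xi$, Tonelli's theorem on each half-line gives $\E\psi'(\xi)=\E[\xi(\psi(\xi)-\psi(0))]$.
This is finite because $|S(h)|\le|h|$, and the term containing $\psi(0)$ has mean zero.
\end{proof}

\section{Size of the stable neighborhood}
\label{sec:radius}

Here we use one standard estimate \cite{DS}.
For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie in $[\sqrt m-\sqrt n-t,\sqrt m+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$.
The splitting into large and small components below follows Ref.~\cite{CRT}.

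\begin{proposition}
If $\alpha>\alpha_c$, there is a constant $c>0$ such that, with probability tending to one, all $\bm u\in\ker\bm A$ with $\|\bm u\|_2\le c\varepsilon\sqrt N$ satisfy
\begin{align}
    R(\bm x^0+\bm u)-R(\bm x^0)\ge\frac{c}{2\varepsilon}\sqrt N\,\|\bm u\|_2 .
\end{align}
\end{proposition}

\begin{proof}
All statements about $\bm A$ below hold with probability tending to one.
Choose $\eta\in(0,1)$ with $\alpha_c<(1-\eta)^2\alpha$.
Replacing $b$ by $b/(1-\eta)$ multiplies $D$ by at most $(1-\eta)^{-2}$.
Lemmas~\ref{lem:rotation} and \ref{lem:count}, applied with this slope, therefore show that $f(\bm u)\ge\eta\|\bm u_{I^c}\|_1$ on $\ker\bm A$.

Set $\kappa=(\sqrt\alpha-\sqrt\rho)/4>0$.
Choose $\gamma>0$ so small that $\sqrt\alpha-\sqrt{\rho+\gamma}>2\kappa$ and $\binom{N}{\lceil\gamma N\rceil}e^{-\kappa^2N/2}\to0$.
By the singular value estimate, $\|\bm A\|\le3$.
By the same estimate and a union bound, every column submatrix $\bm A_T$ with $T\supset I$ and $|T\setminus I|=\lceil\gamma N\rceil$ has smallest singular value at least $\kappa$.

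Given $\bm u\in\ker\bm A$, let $T\setminus I$ index its $\lceil\gamma N\rceil$ components of largest magnitude outside $I$.
Then $\|\bm u_{T^c}\|_2\le\|\bm u_{I^c}\|_1/\sqrt{\gamma N}$, and $\bm A_T\bm u_T=-\bm A_{T^c}\bm u_{T^c}$ gives $\kappa\|\bm u_T\|_2\le3\|\bm u_{T^c}\|_2$.
Hence $f(\bm u)\ge c\sqrt N\|\bm u\|_2$ with $c=\eta\sqrt\gamma/(1+3/\kappa)$.
The lower bound in Eq.~\eqref{eq:sandwich} completes the proof.
\end{proof}

\section{Local convergence under adaptive smoothing}
\label{sec:adaptive}

The boundary schedule of Ref.~\cite{MRO} sets $\varepsilon=\sqrt\lambda$ at each step of Eq.~\eqref{eq:se}.

\begin{proposition}
Run SE with this schedule from positive values of $\mathrm{MSE}$ and $\chi$.
If $\alpha>\rho$ and the initial values of $\chi$ and $\mathrm{MSE}/\chi$ are small enough, then $(\mathrm{MSE},\chi)\to(0,0)$ geometrically.
If $\alpha<\rho$, no such trajectory converges to $(0,0)$.
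\end{proposition}

\begin{proof}
Put $s=\mathrm{MSE}/\chi=\sigma^2/\lambda$ and $d=h-S(h)$.
By the first-order condition, $S(h)$ lies between $0$ and $h$, and $|d|\le\sqrt\lambda=\varepsilon$.
It follows that $|h|\le|S(h)|+\varepsilon$, and hence $|d|\le\min\{\sqrt\lambda,\lambda/|h|\}$.

Let $\E_0$ and $\E_1$ denote conditioning on $x^0=0$ and $x^0\ne0$.
In these two cases, $h$ is a centered Gaussian of variance $\sigma^2$ and $1+\sigma^2$, respectively.
Lemma~\ref{lem:stein} gives $p_j\coloneqq\E_jS'(h)=\E_j[hS(h)]/\E_jh^2$, so
\begin{align}
    0<p_0\le\E\left[\xi^2\,\mathbf 1\{\xi^2>1/s\}\right]\le3s,
    \qquad 1-\lambda\le p_1\le1.
\end{align}
Under $\E_1$, the density of $h$ is at most $1/2$, so integrating the bound on $|d|$ gives $\E_1d^2\le2\lambda^{3/2}$.
Using Lemma~\ref{lem:stein} again, we find
\begin{align}
    \E_0S(h)^2&\le\E_0[hS(h)]=\sigma^2p_0,\\
    \E_1(S(h)-x^0)^2&=\E_1(\sigma\xi-d)^2=\sigma^2(2p_1-1)+\E_1d^2\le\sigma^2p_1+2\lambda^{3/2}.
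\end{align}
Therefore, for $\lambda\le1/2$,
\begin{align}
    \frac{\rho(1-\lambda)}{\alpha}\le\frac{\lambda_+}{\lambda}\le\frac{\rho+3s}{\alpha},
    \qquad s_+\le s+4\sqrt\lambda .
\end{align}

If $\alpha>\rho$, choose $\bar s>0$ with $q=(\rho+6\bar s)/\alpha<1$.
Suppose that $s^{[0]}\le\bar s$ and $4\sqrt{\lambda^{[0]}}\le(1-\sqrt q)\bar s$, which also ensures $\lambda^{[0]}\le1/2$.
Induction on the iteration number $t$ gives $\lambda^{[t]}\le q^t\lambda^{[0]}$ and $s^{[t]}\le(2-q^{t/2})\bar s$, proving the first claim.
If $\alpha<\rho$, then $\lambda$ stays positive and increases whenever it is sufficiently small, so it cannot tend to zero.
\end{proof}

\end{document}
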